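\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\AX}{\mathrm{AX}}
\newcommand{\ev}[1]{[\![#1]\!]}

\begin{document}

\title{Knowledge of Unawareness in Lattices of State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halpern and R\^ego asked whether the structures of Heifetz, Meier, and Schipper (HMS) can express an agent's knowledge that there is something of which he is unaware. We show that they can, with nothing added. Their projections act as quantifiers over primitive propositions, and every quantified sentence denotes an event. We treat explicit knowledge in partitional structures. The HMS structures that are symmetric and have amalgamation have the same quantified logic as Halpern and R\^ego's awareness structures with world-dependent languages; a further closure condition is needed if the latter quantify over compound formulas. The logic of \emph{all} HMS structures is weaker. We axiomatize it completely and show that, for quantification over primitive propositions, the difference is one side condition on one inference rule. That side condition separates decidability from undecidability. The logic of all HMS structures has the finite model property and is decidable, for any number of agents and arbitrary nesting of quantifiers and knowledge, though not in elementary time once there are two agents.
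\end{abstract}

\section{Introduction}

An agent may fail to know a fact because he has never conceived of it. Two multi-agent models of such unawareness are in wide use. Fagin and Halpern (1988) attach to each world of a Kripke structure the formulas of which each agent is aware. Heifetz, Meier, and Schipper (2006, 2008), henceforth HMS, use a lattice of state spaces, one for each vocabulary, linked by projections. Their model works with events, which makes it convenient in decision theory and game theory. Halpern and R\^ego (2008), henceforth HR, proved that the two approaches agree on the propositional language of explicit knowledge, provided that awareness is generated by primitive propositions and agents know what they are aware of.

That language omits something important. A client hires a lawyer because he knows that she is aware of \emph{something} of which he is not. To say so requires a quantifier:
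\[
K_1\exists x(\neg A_1x\land A_2x).
\]
HR closed their paper by asking whether statements of this kind can be expressed in the HMS framework.\footnote{Their sample formula puts the quantifier outside the knowledge operator. If awareness is generated by primitive propositions, it has to go inside, since $K_1A_2p$ implies $A_1p$.} They went on to develop quantified logics for awareness structures (Halpern and R\^ego 2009, 2013), and raised the question again in the second of those papers.

The difficulty is easy to locate. Each HMS event is based in some space, and an agent is aware of the event only if his vocabulary includes the vocabulary of that space. The HMS disjunction of all the instances $\neg A_1p\land A_2p$ mentions every primitive proposition. So only a fully aware agent could be aware of it.

Our solution uses the projections. As HR point out, these play no part in the usual truth definition. We take $\exists x\phi$ to be the event obtained by \emph{projecting} the instances of $\phi$ to the vocabulary of $\phi$. This makes sense in every HMS structure. We prove the following, in all cases for explicit knowledge and for partitional structures, which are the structures that HMS defined.

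First, the equivalence of the two approaches extends to quantifiers. Every partitional awareness structure of Halpern and R\^ego (2013) embeds in an HMS structure with the truth of all sentences preserved. Conversely, two structural conditions on HMS structures, \emph{symmetry} and \emph{amalgamation}, give exactly the logic of awareness structures. If quantifiers in awareness structures range over compound formulas, we also assume the corresponding instantiation axiom.

Second, we axiomatize the logic of all HMS structures. Its rule for eliminating $\exists$ has a side condition on vocabulary. Deleting the side condition gives the logic of awareness structures with quantification over primitive propositions. The two logics agree on sentences whose quantified parts have no parameters, such as the one displayed above.

Third, the logic of all HMS structures has the finite model property and is decidable, with no restriction on the syntax. With symmetry and amalgamation it is undecidable. Thus the two frameworks, which have the same propositional logic, come apart over knowledge of unawareness. There the HMS framework is the more general one, and it is the one with a decision procedure. For two or more agents, we show that no such procedure is elementary.

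The closest earlier work is a preliminary draft by Schipper (2022), who extends HMS structures to allow quantification over events. We are not aware of equivalence, completeness, or decidability results for that approach. Belardinelli and Rendsvig (2021) and Belardinelli and Schipper (2023) prove further equivalences between the two frameworks, for languages without quantifiers. Sillari (2008) and Board and Chung (2021) quantify over objects, and Fritz and Lederman (2015) quantify over the events of a single state space. {\AA}gotnes and Alechina (2014) obtain a decidable logic by replacing quantifiers with operators for full and relative awareness.

Several of our tools come from other parts of logic. The view of $\exists$ as an image under projection is due to algebraic and categorical logic (Lawvere 1969), where amalgamation appears as the Beck--Chevalley condition. The metaframes of Skvortsov and Shehtman (1993) use related ideas in modal logic. It is known that first-order logic becomes decidable when assignments need not combine freely (Andr\'eka, N\'emeti, and van Benthem 1998), and our quantifier resembles the dependence modalities of Baltag and van Benthem (2021). Here such quantifiers must interact with several agents whose vocabularies vary from state to state.

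Section~\ref{sec:back} recalls the two models, and Section~\ref{sec:sem} defines the quantifier. Section~\ref{sec:comp} compares the approaches. Section~\ref{sec:valid} treats axiomatization and decidability, and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{Background}\label{sec:back}

\subsection{The language}

Fix agents $1,\dots,n$, a countably infinite set $\Phi$ of primitive propositions, and infinitely many variables. Formulas are built from $\top$, primitive propositions, and variables using $\neg$, $\land$, $K_i$, and $\exists x$. The operator $K_i$ always stands for \emph{explicit} knowledge, which is often written $X_i$. We use the usual abbreviations $\lor,\Rightarrow,\Leftrightarrow,\forall$, together with
\[
\hat K_i\phi=\neg K_i\neg\phi,\qquad A_i\phi=K_i(\phi\lor\neg\phi).
\]
A \emph{sentence} is a formula without free variables. The \emph{vocabulary} $\Phi_\phi$ is the set of primitive propositions in $\phi$, and $\Lang(\Psi)$ is the set of sentences whose vocabulary is contained in $\Psi$. The \emph{depth} of a formula is its maximal nesting of knowledge operators.

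We write $\phi[x/\psi]$ for the result of substituting $\psi$ for the free occurrences of $x$. If $f$ maps primitive propositions to sentences, $f\phi$ is the result of replacing each $p$ by $f(p)$. We abbreviate $\Psi\cup\{p\}$ to $\Psi+p$.

In both models below, a sentence may be undefined at a point. Following HR, $\phi$ is \emph{weakly valid} in a structure if $\neg\phi$ is true nowhere in it. It is \emph{satisfiable} in the structure if it is true somewhere.

\subsection{The HR model}

By an \emph{awareness structure} we mean a tuple $N=(W,\Lambda,\pi,\sim_1,\dots,\sim_n,\A_1,\dots,\A_n)$ of the following kind. Each world $w\in W$ has a nonempty language $\Lambda(w)\subseteq\Phi$, and $\pi(w,p)\in\{0,1\}$ for $p\in\Lambda(w)$. Each $\sim_i$ is an equivalence relation on $W$. Finally, $\A_i(w)\subseteq\Lambda(w)$, and $w\sim_iu$ implies $\A_i(w)=\A_i(u)$. These are the partitional extended awareness structures of Halpern and R\^ego (2013), under their standing assumptions that awareness is generated by primitive propositions and that agents know what they are aware of.

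A \emph{range} is a set $D$ of quantifier-free sentences that contains $\Phi$ and is closed under substituting members of $D$ for primitive propositions. The smallest range is $\Phi$. Halpern and R\^ego (2013) use the range of all quantifier-free sentences built from $\Phi$. Put $D(w)=D\cap\Lang(\Lambda(w))$.

A sentence can be true at $w$ only if its vocabulary is contained in $\Lambda(w)$. For such sentences the propositional clauses are classical, and
\begin{align*}
(N,w)\models_DK_i\phi\quad&\text{iff}\quad\Phi_\phi\subseteq\A_i(w)\text{ and }(N,u)\models_D\phi\text{ for all }u\sim_iw;\\
(N,w)\models_D\exists x\phi\quad&\text{iff}\quad(N,w)\models_D\phi[x/\psi]\text{ for some }\psi\in D(w).
\end{align*}

\subsection{The HMS model}

An \emph{HMS structure} $M$ over a nonempty set $V\subseteq\Phi$ has disjoint nonempty spaces $S_\Psi$ for $\Psi\subseteq V$. Their union is $\Sigma$. If $s\in S_\Psi$, we call $v(s)=\Psi$ the vocabulary of $s$.

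For $\Psi\subseteq\Psi'$ there is a projection of $S_{\Psi'}$ onto $S_\Psi$. Projections compose, and the projection of a space to itself is the identity. For arbitrary $\Psi$, we write $s|\Psi$ for the projection of $s$ to $S_{v(s)\cap\Psi}$, and we apply this notation elementwise to sets. A state $t$ is \emph{over} $s$ if $t|v(s)=s$. For $B\subseteq S_\Psi$, the set $B^\uparrow$ of states over members of $B$ is an \emph{event based at} $\Psi$.

The structure also has an interpretation, with $\pi(s,p)=\pi(s|\{p\},p)\in\{0,1\}$ for $p\in v(s)$, and possibility correspondences $\K_i:\Sigma\to2^\Sigma$. The correspondences satisfy five conditions.
\begin{enumerate}
\item \emph{Confinedness:} $\K_i(s)\subseteq S_\Psi$ for some $\Psi\subseteq v(s)$. We denote this $\Psi$ by $\A_i(s)$; it is unique by the next condition.
\item \emph{Generalized reflexivity:} $s|\A_i(s)\in\K_i(s)$.
\item \emph{Stationarity:} if $t\in\K_i(s)$, then $\K_i(t)=\K_i(s)$.
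\item \emph{Projections preserve knowledge:} $\K_i(s|\Psi)=\K_i(s)|\Psi$ for $\Psi\subseteq\A_i(s)$.
\item \emph{Projections preserve ignorance:} $\K_i(s)^\uparrow\subseteq\K_i(s|\Psi)^\uparrow$ for $\Psi\subseteq v(s)$.
\end{enumerate}
It is convenient to merge the last two.

\begin{lemma}\label{lem:P}
Given conditions 1 and 2, conditions 4 and 5 together are equivalent to
\begin{equation}\tag{P}
\K_i(s|\Psi)=\K_i(s)|\Psi\quad\text{for all $s$ and $\Psi$.}
\end{equation}
\end{lemma}

In particular, $\A_i(s|\Psi)=\A_i(s)\cap\Psi$, and $\K_i(s|\Psi)=\K_i(s)$ whenever $\A_i(s)\subseteq\Psi$.

\section{Quantification in HMS Structures}\label{sec:sem}

A sentence $\phi$ is \emph{defined} at $s$ if $\Phi_\phi\subseteq v(s)$, and it can be true only where it is defined. For defined sentences the propositional clauses are classical, and
\begin{align*}
(M,s)\models K_i\phi\quad&\text{iff}\quad(M,t)\models\phi\text{ for all }t\in\K_i(s);\\
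(M,s)\models\exists x\phi\quad&\text{iff}\quad(M,t)\models\phi[x/p]\text{ for some $p\in V$ and some $t\in S_{\Phi_\phi+p}$ over $s|\Phi_\phi$.}
\end{align*}
Only the second clause is new. We call $(p,t)$ a \emph{witness}. In words: describe the situation using only the vocabulary of $\phi$, and ask whether one more concept can refine that description so that $\phi$ holds of the concept. We omit $M$ when it is clear, and write $\ev\phi$ for the set of states where $\phi$ is true.

\begin{proposition}\label{pro:event}
The following hold in every HMS structure over $V$, for sentences in $\Lang(V)$.
\begin{itemize}
\item[(a)] If $\Phi_\phi\subseteq\Psi$, then $s\models\phi$ iff $s|\Psi\models\phi$. Thus $\ev\phi$ is an event based at $\Phi_\phi$.
\item[(b)] $s\models A_i\phi$ iff $\Phi_\phi\subseteq\A_i(s)$ iff $s\models K_i\phi\lor K_i\neg K_i\phi$.
\item[(c)] $\ev{\exists x\phi}$ is the smallest event based at $\Phi_\phi$ that contains $\ev{\phi[x/p]}$ for every $p\in V$.
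\end{itemize}
\end{proposition}

By (a) and (b), the HMS theory of knowledge and awareness of events applies unchanged to quantified sentences. By (c), the quantifier is a syntax-free operation on a family of events. The definition is forced once we ask that $\exists x\phi$ be the least upper bound of its instances among the events with the vocabulary of $\phi$.

\begin{example}\label{ex:five}
Let $V=\{p\}$, $S_\emptyset=\{b,c\}$, and $S_{\{p\}}=\{b_1,b_2,c_1\}$. The projection deletes subscripts, and $\pi$ is arbitrary. Let $\K_2(s)=\{s\}$ for all $s$, and let
\[
\K_1(b)=\K_1(c)=\K_1(b_2)=\{b,c\},\qquad\K_1(b_1)=\K_1(c_1)=\{b_1,c_1\}.
\]
Think of $b$ as a situation with two concepts, only one of which is familiar to agent 1. The states $b_1$ and $b_2$ are the two ways of attaching the name $p$ to one of them. In $c$ there is only the familiar concept.

The sentence $\chi=\exists x(\neg A_1x\land A_2x)$ is true at $b,b_1,b_2$ and false at $c,c_1$. Hence $A_1\chi\land\neg K_1\chi\land\neg K_1\neg\chi$ is true everywhere: agent 1 wonders whether agent 2 is aware of more than he is. If we delete $c$ and $c_1$, then $K_1\chi$ is true everywhere.
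\end{example}

Two features of the example are typical. First, facts about unawareness in general are recorded in $S_\emptyset$. Agents can be uncertain about them only if that space has more than one state. Second, the quantifier is sensitive to vocabulary. At $b_1$, the sentence $\exists x\neg A_1x$ is true and $\exists x(\neg A_1x\land(p\lor\neg p))$ is false, because no state describes both concepts together. Explicit knowledge is sensitive in a similar way, which is why Modica and Rustichini (1999) allow replacement of equivalents only between formulas with the same vocabulary. The next section gives conditions that remove this sensitivity from the quantifier.

\section{Comparing the Two Approaches}\label{sec:comp}

Let $M$ be an HMS structure over $\Phi$. We consider three conditions.
\begin{itemize}
\item $M$ has \emph{amalgamation} if, whenever $s|v(t)=t|v(s)$, some state of $S_{v(s)\cup v(t)}$ is over both $s$ and $t$.
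\item $M$ is \emph{symmetric} if, for each transposition $\tau=(p\ q)$ of $\Phi$, there is a bijection $\hat\tau$ of $\Sigma$ that maps each $S_\Psi$ onto $S_{\tau\Psi}$, fixes every state whose vocabulary omits both $p$ and $q$, and satisfies
\[
\hat\tau(s|\Psi)=(\hat\tau s)|\tau\Psi,\qquad\hat\tau(\K_i(s))=\K_i(\hat\tau s),\qquad\pi(\hat\tau s,\tau r)=\pi(s,r).
\]
\item $M$ is \emph{$D$-closed} if every sentence $\phi[x/\psi]\Rightarrow\exists x\phi$ with $\psi\in D$ is weakly valid in $M$.
\end{itemize}
Amalgamation says that two descriptions that agree on their common vocabulary can be merged. Symmetry says that any unused name can be given to a new concept. We call $M$ \emph{homogeneous} if it has both properties. For $D=\Phi$, the third condition holds automatically, by Proposition~\ref{pro:event}(c).

\begin{theorem}\label{thm:equiv}
Let $D$ be a range.
\begin{itemize}
\item[(a)] For every awareness structure $N$, there is a homogeneous $D$-closed HMS structure $M$ whose bottom space is the set of worlds of $N$, with the following property. Over each world $w$ there is a state $s\in S_{\Lambda(w)}$ such that $(M,s)\models\phi$ iff $(N,w)\models_D\phi$, for all sentences $\phi$.
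\item[(b)] Let $M$ be a homogeneous $D$-closed HMS structure, and let $s$ be a state with finite vocabulary. There are an awareness structure $N$ and a world $w$ such that $(M,s)\models\phi$ iff $(N,w)\models_D\phi$, for all $\phi\in\Lang(v(s))$.
\end{itemize}
\end{theorem}

In HR's propositional translation, a state is a world together with a vocabulary. In the proof of (a), a state is a world together with an assignment of meanings to a vocabulary.

Part (b) does not extend to all states. A state of $S_\Phi$ can satisfy $\exists x\neg A_1x$ together with $A_1p$ for every $p$, and no world of an awareness structure does. This makes no difference to validity, since each sentence has a finite vocabulary.

\begin{corollary}\label{cor:equiv}
A sentence is weakly valid in all awareness structures with range $D$ iff it is weakly valid in all homogeneous $D$-closed HMS structures.
\end{corollary}

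For many sentences, homogeneity is unnecessary. Call a sentence \emph{plain} if each of its subformulas of the form $\exists x\psi$ has no primitive propositions and no free variables. Examples are
\[
K_1\exists x(\neg A_1x\land A_2x),\qquad
\hat K_1\forall xA_1x\land\neg K_1\forall xA_1x,\qquad
K_1\bigl(p\Rightarrow\exists xK_2(x\land\neg A_1x)\bigr).
\]

\begin{theorem}\label{thm:plain}
A plain sentence is weakly valid in all HMS structures iff it is weakly valid in all awareness structures with range $\Phi$.
\end{theorem}

\section{Axiomatization and Decidability}\label{sec:valid}

Let $\AX$ be the following system, in which all premises, conclusions, and axiom instances are sentences.
\begin{description}
\item[Prop.] All instances of propositional tautologies.
\item[A0.] $K_i\phi\Rightarrow A_i\phi$.
\item[AGPP.] $A_i\phi\Leftrightarrow\bigwedge_{p\in\Phi_\phi}A_ip$, where the empty conjunction is $\top$.
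\item[K.] $K_i\phi\land K_i(\phi\Rightarrow\psi)\Rightarrow K_i\psi$.
\item[T.] $K_i\phi\Rightarrow\phi$.
\item[4.] $K_i\phi\Rightarrow K_iK_i\phi$.
\item[5.] $A_i\phi\land\neg K_i\phi\Rightarrow K_i\neg K_i\phi$.
\item[Inst.] $\phi[x/p]\Rightarrow\exists x\phi$, for $p\in\Phi$.
\item[MP.] From $\phi$ and $\phi\Rightarrow\psi$ infer $\psi$.
\item[Gen.] From $\phi$ infer $A_i\phi\Rightarrow K_i\phi$.
\item[Elim.] From $\phi[x/p]\Rightarrow\psi$ infer $(\exists x\phi)\Rightarrow\psi$, provided that $p\notin\Phi_\phi\cup\Phi_\psi$ and $\Phi_\psi\subseteq\Phi_\phi$.
\end{description}
Without Inst and Elim, this is the propositional system of Halpern and R\^ego (2013). The only nonclassical feature of the quantifier is the side condition $\Phi_\psi\subseteq\Phi_\phi$. Let $\AX^+_D$ be the system obtained by deleting that side condition and allowing any member of $D$ in place of $p$ in Inst. In particular, $\AX^+_\Phi$ differs from $\AX$ only in the side condition.

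\begin{theorem}\label{thm:ax}\leavevmode
\begin{itemize}
\item[(a)] $\AX$ is sound and complete for weak validity in all HMS structures. Moreover, every $\AX$-consistent set of sentences is true at some state of a symmetric HMS structure over $\Phi$.
\item[(b)] For each range $D$, the system $\AX^+_D$ is sound and complete for weak validity in homogeneous $D$-closed HMS structures, and hence in awareness structures with range $D$.
\end{itemize}
\end{theorem}

For awareness structures with the range of all quantifier-free sentences, Halpern and R\^ego (2013) already give a complete system. Part (b) serves to locate the difference between the two frameworks exactly.

We now come to the main consequence of that difference. Let $\exp_0(y)=y$ and $\exp_{k+1}(y)=2^{\exp_k(y)}$.

\begin{theorem}\label{thm:fmp}
There is a polynomial $P$ with the following property. If a sentence of length $m$ and depth $d$ is satisfiable in some HMS structure, then it is satisfiable in an HMS structure over $m+1$ primitive propositions with at most $\exp_{d+2}(P(m+n))$ states.
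\end{theorem}

Together with Theorem~\ref{thm:equiv}(a), this shows that every sentence satisfiable in an awareness structure, with any range, is satisfiable in a \emph{finite} HMS structure.

\begin{theorem}\label{thm:dec}\leavevmode
\begin{itemize}
\item[(a)] Weak validity in all HMS structures is decidable, for every $n$.
\item[(b)] If $n\ge2$, it is not decidable in elementary time.
\item[(c)] Weak validity in homogeneous HMS structures is undecidable, for every $n\ge1$.
\end{itemize}
\end{theorem}

Part (c) is included for contrast, and follows from Corollary~\ref{cor:equiv} by an argument of Kripke (1962). Halpern and R\^ego (2009) prove related undecidability results for their first quantified logic.

\section{Conclusion}\label{sec:conc}

Knowledge of unawareness can be expressed in HMS structures as they were originally defined. Under symmetry and amalgamation, the resulting logic is that of awareness structures with quantification over primitive propositions. Without those assumptions, it is a weaker logic that agrees with that one on plain sentences, has finite models, and is decidable.

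We have not treated common knowledge, probability, or non-partitional structures. The last of these would need new arguments, since our constructions use stationarity and generalized reflexivity to move information in both directions along a possibility correspondence.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item {\AA}gotnes, T. and N. Alechina (2014). A logic for reasoning about knowledge of unawareness. \emph{Journal of Logic, Language and Information} 23, 197--217.
\item Andr\'eka, H., I. N\'emeti, and J. van Benthem (1998). Modal languages and bounded fragments of predicate logic. \emph{Journal of Philosophical Logic} 27, 217--274.
\item Baltag, A. and J. van Benthem (2021). A simple logic of functional dependence. \emph{Journal of Philosophical Logic} 50, 939--1005.
\item Belardinelli, G. and R. K. Rendsvig (2021). Awareness logic: Kripke lattices as a middle ground between syntactic and semantic models. arXiv:2106.12868.
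\item Belardinelli, G. and B. C. Schipper (2023). Implicit knowledge in unawareness structures. arXiv:2311.03608.
\item Board, O. and K.-S. Chung (2021). Object-based unawareness: axioms. \emph{Journal of Mechanism and Institution Design} 6.
\item Fagin, R. and J. Y. Halpern (1988). Belief, awareness, and limited reasoning. \emph{Artificial Intelligence} 34, 39--76.
\item Fritz, P. and H. Lederman (2015). Standard state space models of unawareness. In \emph{Proc.\ TARK 2015}. arXiv:1606.07520.
\item Gabbay, D. and V. Shehtman (1998). Products of modal logics, part 1. \emph{Logic Journal of the IGPL} 6, 73--146.
\item G\"oller, S., J. C. Jung, and M. Lohrey (2015). The complexity of decomposing modal and first-order theories. \emph{ACM Transactions on Computational Logic} 16.
\item Halpern, J. Y. and L. C. R\^ego (2008). Interactive unawareness revisited. \emph{Games and Economic Behavior} 62, 232--262. arXiv:cs/0509058.
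\item Halpern, J. Y. and L. C. R\^ego (2009). Reasoning about knowledge of unawareness. \emph{Games and Economic Behavior} 67, 503--525. arXiv:cs/0603020.
\item Halpern, J. Y. and L. C. R\^ego (2013). Reasoning about knowledge of unawareness revisited. \emph{Mathematical Social Sciences} 65, 73--84. arXiv:0906.4321.
\item Heifetz, A., M. Meier, and B. C. Schipper (2006). Interactive unawareness. \emph{Journal of Economic Theory} 130, 78--94.
\item Heifetz, A., M. Meier, and B. C. Schipper (2008). A canonical model for interactive unawareness. \emph{Games and Economic Behavior} 62, 304--324.
\item Kripke, S. (1962). The undecidability of monadic modal quantification theory. \emph{Zeitschrift f\"ur Mathematische Logik und Grundlagen der Mathematik} 8, 113--116.
\item Lawvere, F. W. (1969). Adjointness in foundations. \emph{Dialectica} 23, 281--296.
\item Modica, S. and A. Rustichini (1999). Unawareness and partitional information structures. \emph{Games and Economic Behavior} 27, 265--298.
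\item Schipper, B. C. (2022). Interactive awareness of unawareness. Preliminary draft, University of California, Davis.
\item Shehtman, V. (2005). Filtration via bisimulation. In \emph{Advances in Modal Logic} 5.
\item Sillari, G. (2008). Quantified logic of awareness and impossible possible worlds. \emph{Review of Symbolic Logic} 1, 514--529.
\item Skvortsov, D. and V. Shehtman (1993). Maximal Kripke-type semantics for modal and superintuitionistic predicate logics. \emph{Annals of Pure and Applied Logic} 63, 69--101.
\end{list}}

\appendix
\section{Proofs of Theorems}

Inductions on sentences are on length unless we say otherwise. Note that $\phi[x/p]$ is shorter than $\exists x\phi$.

\subsection{Basic properties}

\begin{proof}[Proof of Lemma~\ref{lem:P}]
Condition 4 is a special case of (P). Condition 5 follows from (P), since a state over $t$ is also over $t|\Psi$.

For the converse we may assume $\Psi\subseteq v(s)$. Put $B=\A_i(s|\Psi)$ and $C=\A_i(s)\cap\Psi$. Condition 5 implies that projecting a state cannot enlarge $\A_i$, so $B\subseteq C$. Condition 4 gives $\K_i(s|C)=\K_i(s)|C$, so $\A_i(s|C)=C$. Since $s|C$ is a projection of $s|\Psi$, we get $C\subseteq B$. Thus $B=C$. Applying condition 4 to $s|\Psi$ now gives
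\[
\K_i(s|\Psi)=\K_i(s|C)=\K_i(s)|C=\K_i(s)|\Psi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:event}]
(a) The sentence is defined at $s$ iff it is defined at $s|\Psi$. Assume that it is, and use induction. The propositional cases are immediate, and the case of $K_i$ follows from (P). The clause for $\exists x\phi$ depends only on $s|\Phi_\phi$.

(b) The sentence $\phi\lor\neg\phi$ is true exactly where $\phi$ is defined, which gives the first equivalence. Each of $K_i\phi$ and $K_i\neg K_i\phi$ requires $\phi$ to be defined on $\K_i(s)$. Conversely, if $\phi$ is defined there and $s\not\models K_i\phi$, then by stationarity $\neg K_i\phi$ holds throughout $\K_i(s)$.

(c) Suppose that $s\models\phi[x/p]$. Choose $s'\in S_V$ over $s$. By (a), $(p,s'|(\Phi_\phi+p))$ is a witness at $s$. So $\ev{\exists x\phi}$ contains every $\ev{\phi[x/p]}$. Now suppose that $B^\uparrow$ contains them all, where $B\subseteq S_{\Phi_\phi}$. If $(p,t)$ is a witness at $s$, then $s|\Phi_\phi=t|\Phi_\phi\in B$, so $s\in B^\uparrow$.
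\end{proof}

From now on we use Proposition~\ref{pro:event}(a) without comment.

\begin{lemma}\label{lem:wit}
Let $M$ be symmetric, and suppose that $s\models\exists x\phi$.
\begin{itemize}
\item[(a)] For each $q\notin\Phi_\phi$, there is a witness $(p,t)$ with $p\in\Phi_\phi+q$.
\item[(b)] If $M$ is homogeneous and $q\notin v(s)$, there are $s'\in S_{v(s)+q}$ over $s$ and $p\in v(s')$ such that $s'\models\phi[x/p]$.
\end{itemize}
\end{lemma}

\begin{proof}
The map $\hat\tau$ preserves everything used in the truth definition, so $t\models\psi$ iff $\hat\tau t\models\tau\psi$. Let $(p,t)$ be a witness with $p\notin\Phi_\phi+q$, and let $\tau=(p\ q)$. Since $\hat\tau$ fixes $t|\Phi_\phi$, the pair $(q,\hat\tau t)$ is also a witness. This proves (a). For (b), take a witness as in (a). Then $v(s)\cap v(t)=\Phi_\phi$, so $s$ and $t$ can be amalgamated. Take any $s'\in S_{v(s)+q}$ over the amalgam.
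\end{proof}

\subsection{The equivalence}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}(a)]
Let $S_\Psi$ consist of all pairs $(w,f)$ with $w\in W$ and $f:\Psi\to D(w)$. We identify $S_\emptyset$ with $W$. Projections restrict $f$; they are onto because $D(w)\neq\emptyset$. Define
\begin{align*}
\pi((w,f),p)&=1\quad\text{iff}\quad(N,w)\models_Df(p),\\
\A_i(w,f)&=\{p\in\operatorname{dom}f:\Phi_{f(p)}\subseteq\A_i(w)\},\\
\K_i(w,f)&=\{(u,f|\A_i(w,f)):u\sim_iw\}.
\end{align*}
The pairs in the last line are states, because $\A_i(w)=\A_i(u)\subseteq\Lambda(u)$. Confinedness is built in. Generalized reflexivity and stationarity hold because $\sim_i$ is an equivalence relation on whose classes $\A_i$ is constant. Property (P) holds because $\A_i(w,f|\Psi)=\A_i(w,f)\cap\Psi$. The maps $\hat\tau(w,f)=(w,f\circ\tau)$ give symmetry. Two states that agree on their common vocabulary have the form $(w,f)$ and $(w,g)$, and $(w,f\cup g)$ amalgamates them.

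We claim that, for $\phi\in\Lang(\operatorname{dom}f)$,
\begin{equation}\label{eq:emb}
(M,(w,f))\models\phi\quad\text{iff}\quad(N,w)\models_Df\phi.
\end{equation}
The propositional cases are immediate. For $K_i\psi$, note that $\Phi_\psi\subseteq\A_i(w,f)$ iff $\Phi_{f\psi}\subseteq\A_i(w)$. If these inclusions fail, both sides of (\ref{eq:emb}) are false. If they hold, apply the induction hypothesis at each $u\sim_iw$.

For $\exists x\psi$, the candidate witnesses are the pairs $(p,(w,g))$ in which $g:\Phi_\psi+p\to D(w)$ agrees with $f$ on $\Phi_\psi$. By the induction hypothesis, such a pair is a witness iff $(N,w)\models_D(f\psi)[x/g(p)]$. Taking $p\notin\Phi_\psi$, we see that $g(p)$ can be any member of $D(w)$. This proves (\ref{eq:emb}).

To see that $M$ is $D$-closed, suppose that $(w,f)\models\phi[x/\psi]$ with $\psi\in D$. We may assume that $x$ is free in $\phi$, since otherwise Proposition~\ref{pro:event}(c) applies. Then $f\psi\in D(w)$, because $D$ is closed under substitution. Two applications of (\ref{eq:emb}) give $(w,f)\models\exists x\phi$.

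Finally, the required state over $w$ is $(w,f)$, where $f$ is the identity on $\Lambda(w)$.
\end{proof}

For the other direction, we build an awareness structure in finite stages. A \emph{network} in $M$ is a finite undirected tree whose edges are labeled by agents and whose nodes $w$ are labeled by states $s_w$ with finite vocabulary. We require that
\[
\K_i(s_w)=\K_i(s_u)\quad\text{whenever an $i$-edge joins $w$ and $u$.}
\]
By stationarity, we may attach a new leaf to $w$ by an $i$-edge and give it any label in $\K_i(s_w)$. The next lemma lets us add a new concept.

\begin{lemma}\label{lem:net}
Consider a network, a node $w$, a primitive proposition $q$ outside the vocabularies of all the labels, and a state $s'\in S_{v(s_w)+q}$ over $s_w$. Suppose that $M$ has amalgamation or that all the labels lie in $S_\emptyset$. Then there is a network on the same tree with labels $s'_u$ such that $s'_w=s'$, each $s'_u$ is over $s_u$, and $v(s'_u)\subseteq v(s_u)+q$.
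\end{lemma}

\begin{proof}
Work outward from $w$. Suppose that $s'_u$ has been chosen and that an $i$-edge leads on to $z$. Put $B=\A_i(s_u)=\A_i(s_z)$. By (P), $\A_i(s'_u)$ is either $B$ or $B+q$.

In the first case $\K_i(s'_u)=\K_i(s_u)$, and we take $s'_z=s_z$.

In the second case, we have $s_z|B\in\K_i(s_z)=\K_i(s_u)=\K_i(s'_u)|B$. Choose $t\in\K_i(s'_u)$ over $s_z|B$. Since $v(t)\cap v(s_z)=B$, there is $s'_z\in S_{v(s_z)+q}$ over both $t$ and $s_z$. (If $s_z\in S_\emptyset$, take $t$ itself.) Applying (P) to the projections $s_z$ and $t$ of $s'_z$ shows that $\A_i(s'_z)=B+q$. Hence $\K_i(s'_z)=\K_i(t)=\K_i(s'_u)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}(b)]
Begin with a single node labeled $s$. Name the nodes by natural numbers, and list all pairs of a number and a sentence so that each pair occurs infinitely often. Process the pairs in turn as follows, doing nothing if $w$ is not yet a node or if neither case applies.
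\begin{itemize}
\item For $(w,K_i\psi)$: if $\Phi_\psi\subseteq\A_i(s_w)$ and $s_w\not\models K_i\psi$, attach a leaf to $w$ by an $i$-edge. Label it with a member of $\K_i(s_w)$ that satisfies $\neg\psi$.
\item For $(w,\exists x\psi)$: if $s_w\models\exists x\psi$, choose $q$ outside all current vocabularies. Use Lemmas~\ref{lem:wit}(b) and~\ref{lem:net} to refine the labels, so that the new label of $w$ satisfies $\psi[x/p]$ for some $p$ in its vocabulary.
\end{itemize}

The worlds of $N$ are the nodes of the limiting tree, and $w\sim_iu$ iff a possibly empty path of $i$-edges joins them. Let $\Lambda(w)$ and $\A_i(w)$ be the unions, over all stages, of the increasing sets $v(s_w)$ and $\A_i(s_w)$. Read $\pi$ off the labels. The pair $(w,\exists x\top)$ ensures that $\Lambda(w)\ne\emptyset$, and the network condition makes $\A_i$ constant on $\sim_i$-classes. So $N$ is an awareness structure.

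Each $\phi\in\Lang(\Lambda(w))$ is eventually defined at $s_w$, and its truth value never changes afterward. Write $w\Vdash\phi$ if it is eventually true. We show that $w\Vdash\phi$ iff $(N,w)\models_D\phi$, by induction on the number of quantifiers and then on length. The propositional cases are immediate.

Consider $K_i\psi$. Both sides fail unless $\Phi_\psi\subseteq\A_i(w)$, so assume this inclusion. If $w\Vdash K_i\psi$ and $u\sim_iw$, then at all late stages $s_u|\A_i(s_u)\in\K_i(s_u)=\K_i(s_w)$, so $u\Vdash\psi$. If $w\not\Vdash K_i\psi$, the construction supplies $u\sim_iw$ with $u\Vdash\neg\psi$. The induction hypothesis completes this case.

If $w\Vdash\exists x\psi$, the construction supplies $p\in\Lambda(w)$ with $w\Vdash\psi[x/p]$, so $(N,w)\models_D\exists x\psi$. Conversely, suppose that $(N,w)\models_D\psi[x/\chi]$ for some $\chi\in D(w)$. This sentence has fewer quantifiers than $\exists x\psi$, so $w\Vdash\psi[x/\chi]$. Since $M$ is $D$-closed, $w\Vdash\exists x\psi$.

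The initial node is the required world.
\end{proof}

Corollary~\ref{cor:equiv} follows, since a sentence $\neg\phi$ that is true at $s$ is also true at $s|\Phi_\phi$.

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Plain sentences are closed under negation. By Theorem~\ref{thm:equiv}(a), it suffices to show that a plain sentence $\phi$ that is true at a state $s$ of an arbitrary HMS structure is satisfiable in an awareness structure with range $\Phi$. We may assume $v(s)=\Phi_\phi$.

We avoid amalgamation by giving each new concept its own network. At each stage we have finitely many networks $(s^c_w)_w$, indexed by $c$, on one tree. The state $b_w=s^c_w|\emptyset$ does not depend on $c$. Each network has an injective map $\nu_c$ from the primitive propositions used in its labels to $\Phi$, and these maps have disjoint images. We begin with one node and one network, with label $s$ and the identity map. Labels never change. We schedule the following steps so that each step that becomes applicable is eventually taken.
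\begin{itemize}
\item Suppose that $\Phi_\psi\subseteq\A_i(s^c_w)$ and $s^c_w\not\models K_i\psi$. Attach a leaf to $w$ by an $i$-edge. In network $c$, label it with some $t\in\K_i(s^c_w)$ that satisfies $\neg\psi$. In every other network $c'$, label it with a member of $\K_i(s^{c'}_w)$ over $t|\emptyset$. One exists because $t|\emptyset\in\K_i(b_w)=\K_i(s^{c'}_w)|\emptyset$.
\item Suppose that $b_w\models\exists x\psi$, and choose a witness $(p,t)$. Apply Lemma~\ref{lem:net} to the network $(b_u)_u$ to obtain a network with label $t$ at $w$. Add it as a new network $c$, and let $\nu_c(p)$ be an unused primitive proposition.
\end{itemize}
In the limit, define $\sim_i$ as before, and put
\[
\Lambda(w)=\bigcup_c\nu_c(v(s^c_w)),\qquad\A_i(w)=\bigcup_c\nu_c(\A_i(s^c_w)),\qquad\pi(w,\nu_c(p))=\pi(s^c_w,p).
\]
As before, this is an awareness structure $N$. We claim that $s^c_w\models\psi$ iff $(N,w)\models_\Phi\nu_c\psi$, for every plain $\psi$ defined at $s^c_w$.

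The propositional cases and the case of $K_i$ are as in the previous proof, since $\nu_c(p)\in\A_i(w)$ iff $p\in\A_i(s^c_w)$. A plain sentence $\exists x\psi$ has empty vocabulary, so $\nu_c$ fixes it, and it holds at $s^c_w$ iff it holds at $b_w$. By the second step and Proposition~\ref{pro:event}(c), it holds at $b_w$ iff $s^{c'}_w\models\psi[x/p]$ for some $c'$ and some $p\in v(s^{c'}_w)$. Each $\psi[x/p]$ is plain. By the induction hypothesis, the last condition says that $(N,w)\models_\Phi\psi[x/q]$ for some $q\in\Lambda(w)$. This proves the claim, so $\phi$ holds at the initial node.
\end{proof}

\subsection{Soundness and completeness}

\begin{proof}[Proof of Theorem~\ref{thm:ax}]
We treat both systems together.

\emph{Soundness.} Let $M$ be a structure over $V$ in the relevant class. Since projections are onto, a sentence of $\Lang(V)$ is weakly valid in $M$ iff it is true throughout $S_V$. We show by induction on derivations that, if $\chi$ is provable, then $\sigma\chi$ is weakly valid for \emph{every} map $\sigma:\Phi\to V$. Taking $\sigma$ to be the identity on $V$ then gives soundness.

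Up to repeated conjuncts, $\sigma$ takes axioms to axioms. Prop and K are immediate. A0 and AGPP follow from Proposition~\ref{pro:event}(b), T from generalized reflexivity, and 4 and 5 from stationarity. Inst follows from Proposition~\ref{pro:event}(c) or from $D$-closure. MP preserves truth throughout $S_V$, and Gen preserves weak validity.

For Elim, let $s\in S_V$ satisfy $\exists x\,\sigma\phi$, and put $\Psi=\Phi_{\sigma\phi}\cup\Phi_{\sigma\psi}$. There are $q\in V$ and a state $t$ over $s|\Psi$ with $t\models(\sigma\phi)[x/q]$. For $\AX$, this is because the side condition gives $\Psi=\Phi_{\sigma\phi}$. For $\AX^+_D$, it follows from Lemma~\ref{lem:wit}(b), applied to $s|\Psi$. Let $\sigma'$ agree with $\sigma$ except that $\sigma'(p)=q$. Applying $\sigma'$ to the premise gives $(\sigma\phi)[x/q]\Rightarrow\sigma\psi$. This sentence is weakly valid and is defined at $t$. Hence $t\models\sigma\psi$, and so $s\models\sigma\psi$.

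\emph{The canonical structure.} We extend the construction of HMS (2008). Let $S_\Psi$ be the set of maximal consistent subsets of $\Lang(\Psi)$. Put $s|\Psi=s\cap\Lang(\Psi)$, and let $\pi(s,p)=1$ iff $p\in s$. The system is consistent by soundness and Theorem~\ref{thm:equiv}(a). So, by Lindenbaum's lemma, the spaces are nonempty and the projections are onto. Define
\[
s/K_i=\{\phi:K_i\phi\in s\},\qquad\A_i(s)=\{p:A_ip\in s\},\qquad\K_i(s)=\{t\in S_{\A_i(s)}:s/K_i\subseteq t\}.
\]
By A0 and AGPP, $s/K_i\subseteq\Lang(\A_i(s))$. By Gen, AGPP, and K, the set $s/K_i$ contains every sentence of $\Lang(\A_i(s))$ that is provably implied by a finite conjunction of its members. Lindenbaum's lemma therefore gives
\begin{equation}\label{eq:can}
K_i\phi\in s\quad\text{iff}\quad\phi\in t\text{ for all }t\in\K_i(s),\qquad\text{for }\phi\in\Lang(\A_i(s)).
\end{equation}

Confinedness is clear, and T gives generalized reflexivity. For stationarity, let $t\in\K_i(s)$ and $\phi\in\Lang(\A_i(s))$. If $K_i\phi\in s$, then $K_i\phi\in t$ by 4. Otherwise $\neg K_i\phi\in t$ by 5. Hence $t/K_i=s/K_i$. This implies $\A_i(t)=\A_i(s)$ and $\K_i(t)=\K_i(s)$.

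For (P), observe that $\A_i(s|\Psi)=\A_i(s)\cap\Psi$ and $(s|\Psi)/K_i=(s/K_i)\cap\Lang(\Psi)$. This gives $\K_i(s)|\Psi\subseteq\K_i(s|\Psi)$. Now let $u\in\K_i(s|\Psi)$. If $u\cup(s/K_i)$ were inconsistent, then $\neg\gamma\in s/K_i$ for some $\gamma\in u$. But then $\neg\gamma\in(s|\Psi)/K_i\subseteq u$, which is impossible. So the union extends to some $t\in\K_i(s)$, and $t|\Psi=u$. We therefore have an HMS structure.

\emph{The truth lemma.} We show that $s\models\phi$ iff $\phi\in s$, for $\phi\in\Lang(v(s))$. The propositional cases are standard. For $K_i\psi$, use (\ref{eq:can}) if $\Phi_\psi\subseteq\A_i(s)$; otherwise both sides fail.

If $(p,t)$ is a witness for $\exists x\psi$ at $s$, then $\psi[x/p]\in t$. By Inst, $\exists x\psi\in t|\Phi_\psi\subseteq s$. Conversely, let $\exists x\psi\in s$, and choose $p\notin\Phi_\psi$. Suppose that $(s|\Phi_\psi)\cup\{\psi[x/p]\}$ is inconsistent. Then $\psi[x/p]\Rightarrow\neg\gamma$ is provable for some $\gamma\in s|\Phi_\psi$. Since $\Phi_\gamma\subseteq\Phi_\psi$, Elim yields $(\exists x\psi)\Rightarrow\neg\gamma$, contradicting the consistency of $s$. So the set extends to some $t\in S_{\Phi_\psi+p}$, and $(p,t)$ is a witness.

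Provability is invariant under permutations of $\Phi$, so the maps $\hat\tau s=\{\tau\phi:\phi\in s\}$ make the structure symmetric. This proves (a).

\emph{Amalgamation.} For $\AX^+_D$, the truth lemma shows that the structure is $D$-closed. Suppose that $s|v(t)=t|v(s)$. It suffices to show that $s\cup t$ is consistent. If it is not, then $\beta\Rightarrow\neg\alpha$ is provable for some $\alpha\in s$ and $\beta\in t$. Form $\chi$ from $\beta$ by replacing the primitive propositions outside $v(s)$ with new variables and quantifying them existentially. Repeated use of Elim, without the side condition, proves $\chi\Rightarrow\neg\alpha$. Inst proves $\beta\Rightarrow\chi$. Hence $\chi\in t|v(s)\subseteq s$, a contradiction. Together with Corollary~\ref{cor:equiv}, this proves (b).
\end{proof}

\subsection{The finite model property}

We have to collapse all the spaces at once while keeping both stationarity and (P). We do this by recording the type of a state together with the types along a bounded path that leads to it. The method is related to the filtrations used for products of modal logics (Gabbay and Shehtman 1998; Shehtman 2005). Our paths run \emph{against} the possibility correspondences. As a result, any refinement of the last state of a path can be carried back along the whole path.

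\begin{proof}[Proof of Theorem~\ref{thm:fmp}]
Let $\phi$ be satisfiable, of length $m$ and depth $d$. By Theorem~\ref{thm:ax}(a), it is satisfiable in a symmetric structure $M$ over $\Phi$.

\emph{Step 1: a finite vocabulary.} Choose $V\supseteq\Phi_\phi$ with $|V|=m+1$. Let $\Gamma$ consist of $V$ and all sentences obtained from subformulas of $\phi$ by substituting members of $V$ for free variables. Then $\Gamma$ is closed under subsentences, and $\exists x\psi\in\Gamma$ implies $\psi[x/p]\in\Gamma$ for $p\in V$.

The vocabulary of each member of $\Gamma$ is a proper subset of $V$. So, by Lemma~\ref{lem:wit}(a), a true sentence $\exists x\psi\in\Gamma$ always has a witness $(p,t)$ with $p\in V$. From now on we consider only states of $M$ whose vocabulary is contained in $V$.

\emph{Step 2: types.} Let $s\approx_0t$ if $v(s)=v(t)$, $\A_i(s)=\A_i(t)$ for all $i$, and the same members of $\Gamma$ are true at $s$ and $t$. Let $s\approx_{k+1}t$ if $s\approx_0t$ and, for each $i$, the sets $\K_i(s)$ and $\K_i(t)$ meet the same $\approx_k$-classes. Write $[s]_k$ for the $\approx_k$-class of $s$. We have
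\begin{equation}\label{eq:type}
s\approx_kt\quad\text{implies}\quad s|\Psi\approx_kt|\Psi.
\end{equation}
For $k=0$ this follows from (P) and Proposition~\ref{pro:event}(a). The inductive step follows from (P).

\emph{Step 3: the new spaces.} A \emph{path} of length $k\le d$ is a sequence $(s_0,i_1,s_1,\dots,i_k,s_k)$ in which consecutive agents are distinct and
\[
s_{j-1}\in\K_{i_j}(s_j)\quad\text{for }1\le j\le k.
\]
Thus $v(s_0)\subseteq\dots\subseteq v(s_k)$. By (P), applying $|\Psi$ to every state of a path gives a path. Paths also have the following lifting property.
\begin{quote}
(L) If a path ends in $s$ and $t$ is over $s$, then the path is the projection to $v(s)$ of a path that ends in $t$.
\end{quote}
To see this, put $\Psi=v(s)$ and $t_k=t$. Given $t_j$ with $t_j|\Psi=s_j$, we have $s_{j-1}\in\K_{i_j}(t_j)|\Psi$ by (P). So we can choose $t_{j-1}\in\K_{i_j}(t_j)$ with $t_{j-1}|\Psi=s_{j-1}$.

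The \emph{trace} of a path is
\[
\alpha=([s_0]_d,\ i_1,\ [s_1]_{d-1},\ \dots,\ i_k,\ [s_k]_{d-k}).
\]
The states of the new structure $M^*$ are the traces of paths. A trace inherits its vocabulary, its sets $\A_i(\alpha)$, and its interpretation from $s_k$. This is well defined because $[s_k]_{d-k}$ determines $[s_k]_0$. Projections act componentwise, which is well defined by (\ref{eq:type}). They compose, they respect the interpretation, and they are onto by (L). Also $\alpha|v(\alpha)=\alpha$, since vocabularies increase along a path.

\emph{Step 4: the new correspondences.} Call a trace $\beta$ an \emph{$i$-anchor} if $\A_i(\beta)=v(\beta)$ and $\beta$ does not end with an $i$-step. Suppose that such a $\beta$ is the trace of a path of length $k$ ending in $s$. Define its \emph{cell} by
\[
C_i(\beta)=
\begin{cases}
\{\beta\}\cup\{(\beta,i,[t]_{d-k-1}):t\in\K_i(s)\}&\text{if }k<d,\\
\{\beta\}&\text{if }k=d.
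\end{cases}
\]
By the definition of $\approx_{d-k}$, this does not depend on the choice of path. Its members are traces, because $\A_i(s)=v(s)$ gives $s\in\K_i(s)=\K_i(t)$ for each $t\in\K_i(s)$. They all have vocabulary $v(\beta)$.

For any trace $\alpha$, define $\alpha^i$ as follows. If $\alpha$ ends with an $i$-step, delete that step. Otherwise let $\alpha^i=\alpha|\A_i(\alpha)$. The same operation applies to paths, and it takes a path ending in $s$ to a path, no longer than the first, that ends in a member of $\K_i(s)$. Since consecutive agents are distinct, $\alpha^i$ is therefore an $i$-anchor with vocabulary $\A_i(\alpha)$. Put
\[
\K^*_i(\alpha)=C_i(\alpha^i).
\]
We check the HMS conditions.
\begin{itemize}
\item Confinedness holds because every member of $C_i(\alpha^i)$ has vocabulary $\A_i(\alpha)$.
\item For generalized reflexivity, let $\alpha$ be the trace of a path of length $k$ ending in $s$. If $\alpha$ does not end with an $i$-step, then $\alpha|\A_i(\alpha)=\alpha^i$. If it does, then $\alpha|\A_i(\alpha)=(\alpha^i,i,[s|\A_i(s)]_{d-k})$. In both cases the result is in $C_i(\alpha^i)$.
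\item Stationarity holds because $\gamma^i=\beta$ for every $\gamma\in C_i(\beta)$.
\item Property (P) in $M$ gives $(\alpha|\Psi)^i=\alpha^i|\Psi$ and $C_i(\beta|\Psi)=C_i(\beta)|\Psi$. These give (P) in $M^*$.
\end{itemize}
So $M^*$ is an HMS structure over $V$.

\emph{Step 5: truth.} Let $\alpha$ be the trace of a path of length $k$ ending in $s$, and let $\psi\in\Gamma$ have depth at most $d-k$. We claim that
\[
(M^*,\alpha)\models\psi\quad\text{iff}\quad(M,s)\models\psi.
\]
We use induction on $\psi$, for all paths at once. Since $v(\alpha)=v(s)$, we may assume that $\psi$ is defined at both. The propositional cases are immediate.

Let $\psi=K_i\chi$, so that $k<d$. By Step 4, $\K^*_i(\alpha)$ is the set of traces of a family of paths of length at most $k+1$, whose last states are exactly the members of $\K_i(s)$. Since $\chi$ has depth at most $d-k-1$, the induction hypothesis applies to all these paths and gives the claim.

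Let $\psi=\exists x\chi$, and put $\Psi=\Phi_\chi$. If $s\models\psi$, Step 1 gives a witness $(p,t)$ with $p\in V$. Project the given path to $\Psi$, and use (L) to lift the result to a path ending in $t$. Its trace $\gamma$ is over $\alpha|\Psi$ and satisfies $\chi[x/p]$ by the induction hypothesis. So $\alpha\models\psi$.

Conversely, let $(p,\gamma)$ be a witness at $\alpha$. Since $\gamma|\Psi=\alpha|\Psi$, the trace $\gamma$ comes from a path of length $k$ whose last state $t$ satisfies $t|\Psi\approx_0s|\Psi$. By the induction hypothesis $t\models\chi[x/p]$, so $t|\Psi\models\psi$. Since $\psi\in\Gamma$, it follows that $s|\Psi\models\psi$, and hence $s\models\psi$.

Applying the claim to a path of length $0$ shows that $\phi$ is satisfiable in $M^*$.

\emph{Step 6: size.} Put $N_0=2^{(n+1)|V|+|\Gamma|}$ and $N_{k+1}=N_02^{nN_k}$. Then $\approx_k$ has at most $N_k$ classes, and there are at most $(d+1)(nN_d)^{d+1}$ traces. Since $|\Gamma|=2^{O(m\log(m+1))}$ and $d\le m$, this is at most $\exp_{d+2}(P(m+n))$ for a fixed polynomial $P$.
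\end{proof}

\subsection{Decidability and lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:dec}(a)]
To test $\phi$, search the finitely many structures allowed by Theorem~\ref{thm:fmp} for a state that satisfies $\neg\phi$. In a finite structure over a finite vocabulary, both the HMS conditions and the truth of a sentence can be checked effectively.
\end{proof}

For (b) we use the product logic $\mathbf K\times\mathbf K$. Its formulas are built from letters $r_1,r_2,\dots$ using $\neg$, $\land$, $\Diamond_h$, and $\Diamond_v$. A \emph{product model} consists of two frames $(U,H)$ and $(W,Q)$ and a valuation on $U\times W$. The operator $\Diamond_h$ moves the first coordinate along $H$, and $\Diamond_v$ moves the second along $Q$. We need two published facts.
\begin{itemize}
\item[(F1)] Satisfiability in product models is not decidable in elementary time (G\"oller, Jung, and Lohrey 2015).
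\item[(F2)] A formula is satisfiable in a product model if it is satisfiable in a Kripke model whose two relations $\mathsf H$ and $\mathsf Q$ commute and are confluent (Gabbay and Shehtman 1998). Commuting means $\mathsf H\circ\mathsf Q=\mathsf Q\circ\mathsf H$. Confluence means that $y\mathsf Hy'$ and $y\mathsf Qz$ imply $z\mathsf Hz'$ and $y'\mathsf Qz'$ for some $z'$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:dec}(b)]
Let $\theta$ be a formula in the letters $r_1,\dots,r_\ell$ in which $\Diamond_v$ is nested $d$ deep. Choose a set of distinct primitive propositions $\Theta=\{e_1,e_2,g_1,g_2,c_1,\dots,c_\ell\}$, and choose $p\notin\Theta$. Define
\begin{align*}
\Diamond\psi&=\hat K_1(g_1\land\hat K_2(g_2\land\psi)),\qquad\Box\psi=\neg\Diamond\neg\psi,\\
R(x,y)&=y\land\hat K_1(e_1\land x\land\hat K_2(e_2\land y))\land\textstyle\bigwedge_{q\in\Theta}(q\lor\neg q),\\
F&=\forall x(A_1x\land A_2x),\\
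\gamma&=K_1K_2F\land\forall x\forall y\bigl((R(x,y)\Rightarrow\Box R(x,y))\land(\Diamond R(x,y)\Rightarrow R(x,y))\bigr),
\end{align*}
and put $\gamma_k=\bigwedge_{j=0}^k\Box^j\gamma$. Each $\gamma_k$ has vocabulary $\Theta$. Translate a formula $\eta$ into a formula $\eta^*(x)$ by keeping the Boolean connectives and putting
\[
r_j^*(x)=\hat K_1(c_j\land x),\qquad
(\Diamond_v\eta)^*(x)=\Diamond\eta^*(x),\qquad
(\Diamond_h\eta)^*(x)=\exists y(R(x,y)\land\eta^*(y)),
\]
where $y$ is a new variable. The sentence $\gamma_d\land\theta^*(p)$ can be computed in polynomial time. By (F1), it suffices to show that it is satisfiable in an HMS structure iff $\theta$ is satisfiable in a product model.

\emph{From a product model.} We may assume that the model is countable, that $U\subseteq\Phi\setminus\Theta$, and that $\theta$ holds at a point with first coordinate $p$. Build an awareness structure in which every language and every awareness set is $U\cup\Theta$. For each $w\in W$, it has the following distinct worlds.
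\begin{center}
\begin{tabular}{lll}
world&one for each&true primitive propositions\\\hline
$w$&&$g_2$ and all of $U$\\
$(w,w')$&$w'$ with $wQw'$&$g_1$\\
$(w,j)$&$j\le\ell$&$c_j$ and all $u$ such that $r_j$ holds at $(u,w)$\\
$(w,u,u',1)$&pair with $uHu'$&$e_1$ and $u$\\
$(w,u,u',2)$&pair with $uHu'$&$e_2$ and $u'$
\end{tabular}
\end{center}
For each $w$, the worlds in the first four rows form one $\sim_1$-class. Each $w'$ forms a $\sim_2$-class with all the worlds $(w,w')$. Each pair $\{(w,u,u',1),(w,u,u',2)\}$ is also a $\sim_2$-class. All other classes are singletons.

Use the range $\Phi$. At $w\in W$, the sentence $\Diamond\psi$ holds iff $\psi$ holds at some $Q$-successor of $w$. For $q,q'\in U\cup\Theta$, the truth value of $R(q,q')$ is the same at all $w\in W$. For $u\in U$, the sentence $R(u,q')$ is true there iff $q'\in U$ and $uHq'$. It follows that $\gamma$ holds throughout $W$ and, by induction, that $\eta^*(u)$ holds at $w$ iff $\eta$ holds at $(u,w)$. Now apply Theorem~\ref{thm:equiv}(a).

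\emph{From an HMS structure.} Suppose that $\gamma_d\land\theta^*(p)$ is true at a state $s_0$ of a structure over $V$. For a state $s$ that satisfies $\gamma$, write $s\leadsto s'$ if there is $u\in\K_1(s)$ with $u\models g_1$, $s'\in\K_2(u)$, and $s'\models g_2$.

If $t\models F$, then $\A_1(t)=\A_2(t)=v(t)$ by Proposition~\ref{pro:event}. Since $s\models K_1K_2F$, all of $s,u,s'$ satisfy $F$. So they lie in the same space, and $s\in\K_1(u)$ and $u\in\K_2(s')$. It also follows that $s\models\Diamond\psi$ iff $s'\models\psi$ for some $s'$ with $s\leadsto s'$. For $\Theta\subseteq\Psi\subseteq\Psi'$, we have three further properties.
\begin{itemize}
\item[(i)] If $t\leadsto t'$, then $t|\Psi\leadsto t'|\Psi$.
\item[(ii)] If $s\leadsto s'$ in $S_\Psi$ and $t\in S_{\Psi'}$ is over $s$, then $t\leadsto t'$ for some $t'$ over $s'$.
\item[(iii)] If $s\leadsto s'$ in $S_\Psi$ and $t'\in S_{\Psi'}$ is over $s'$, then $t\leadsto t'$ for some $t$ over $s$.
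\end{itemize}
Property (i) is immediate from (P). For (ii), use (P) to lift first $u\in\K_1(s)$ and then $s'\in\K_2(u)$. For (iii), lift first $u\in\K_2(s')$ and then $s\in\K_1(u)$. All the lifted states satisfy $F$. So they lie in $S_{\Psi'}$, and the two lifted steps can be reversed.

Now define a Kripke model. Its points are the triples $(k,q,s)$ with $0\le k\le d$, $q\in V$, $s\in S_{\Theta+q}$, and $s\models\gamma_k$. The letter $r_j$ is true at $(k,q,s)$ iff $s\models r_j^*(q)$. The relations are as follows.
\begin{itemize}
\item $(k,q,s)\,\mathsf Q\,(k-1,q,s')$ iff $s\leadsto s'$.
\item $(k,q,s)\,\mathsf H\,(k,q',s')$ iff some $t\in S_{\Theta+q+q'}$ over both $s$ and $s'$ satisfies $R(q,q')$. We call such a $t$ a \emph{link}.
\end{itemize}
If $s\models\gamma_k$ with $k\ge1$, and $s\leadsto s'$, then $s'\models\gamma_{k-1}$. Also, states with the same projection to $\Theta$ agree on each $\gamma_k$. Hence all the triples constructed below are points.

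Suppose that $(k,q,s)\,\mathsf H\,(k,q',s')$ with link $t$, and that a $\mathsf Q$-step is given from one of these two points. By (ii), it lifts to a step $t\leadsto t_1$. Since $t$ satisfies $\gamma$ and $R(q,q')$, we have $t_1\models R(q,q')$. By (i), the projections of $t_1$ to $\Theta+q$ and $\Theta+q'$ give $\mathsf Q$-successors of both points. One of them is the given successor, and $t_1$ links them. This proves confluence and one of the two inclusions needed for commutation.

For the other inclusion, suppose that $(k,q,s)\,\mathsf Q\,(k-1,q,s_1)\,\mathsf H\,(k-1,q',s_1')$, with link $t_1$. By (iii), $t\leadsto t_1$ for some $t$ over $s$. Then $t$ satisfies $\gamma$ and $\Diamond R(q,q')$, so $t\models R(q,q')$. By (i),
\[
(k,q,s)\ \mathsf H\ (k,q',t|(\Theta+q'))\ \mathsf Q\ (k-1,q',s_1').
\]

Finally, if $\Diamond_v$ is nested at most $k$ deep in $\eta$, then $\eta$ holds at $(k,q,s)$ iff $s\models\eta^*(q)$. This is proved by induction on $\eta$. The case of $\Diamond_v$ follows from the description of $\Diamond$ above. For $\Diamond_h$, the vocabulary of $(\Diamond_h\eta)^*(q)$ is exactly $\Theta+q=v(s)$. Its witnesses at $s$ are therefore the pairs $(q',t)$ in which $t$ is a link from $(k,q,s)$ to a point $(k,q',s')$ with $s'\models\eta^*(q')$.

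Thus $\theta$ holds at $(d,p,s_0|(\Theta+p))$, and (F2) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}(c)]
By Corollary~\ref{cor:equiv}, we may work in awareness structures with range $\Phi$. We reduce from the first-order theory of graphs, that is, of one symmetric irreflexive relation $E$, which is well known to be undecidable. Given a first-order sentence $\chi$, form $\chi^*$ by replacing $E(x,y)$ with $K_1\neg(x\land y)$ and $x=y$ with $K_1(x\Leftrightarrow y)$. We claim that $\chi$ holds in some graph iff $\chi^*\land\forall x(A_1x\land\hat K_1x)$ is satisfiable.

If the latter sentence holds at $w$, then the first replacement defines a symmetric irreflexive relation on $\Lambda(w)$, and the second defines a congruence for it. The quotient is a graph that satisfies $\chi$.

Conversely, take a countable graph that satisfies $\chi$, with vertex set $U\subseteq\Phi$. Use one world for each nonadjacent pair $\{u,u'\}$, allowing $u=u'$, and make exactly $u$ and $u'$ true there. Let all languages and awareness sets be $U$, and let every $\sim_i$ be universal. The two replacements then define adjacency and equality on $U$, and $\forall x(A_1x\land\hat K_1x)$ holds.
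\end{proof}

\end{document}
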